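# Near-minimal conditional prediction bands for Gaussian functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Müller construct simultaneous prediction bands for conditionally Gaussian curves from truncated principal component ellipsoids. We show that these bands can have coverage zero at every sample size, even for infinitely smooth curves, and then ask how narrow a valid band can be. We consider the global model, where mean and covariance are affine in the predictor, with nominal coverage above one half, $n$ curves and $m$ grid points. In the worst case, the expected area of any valid band exceeds that of the best oracle band by a factor of at least $1+c\min\{1,(\log m)/n\}$. Conversely, suppose that the target predictor lies in the convex hulls of order $n$ disjoint groups of design points, and that $\log(mn)/n$ is small. Then an inflated plug-in band is valid in finite samples and attains the factor $1+K\min\{\log^2(mn)/n,\sqrt{\log(mn)/n}\}$, with no conditions on variances, correlations or eigenvalues. For such designs, the oracle area is attainable exactly when $\log m=o(n)$, and on polynomial grids the optimal excess is determined up to one logarithmic factor. The construction extends to whole curves with Hölder paths.

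## 1 | INTRODUCTION

In regression with functional responses, a main reason to estimate the conditional distribution $\mathcal L(Y|X=x)$ is to obtain a band that contains a future curve with prescribed probability. Fan and Müller (2022) assume that this distribution is Gaussian and estimate its mean and covariance by Fréchet regression. They then turn a chi-square ellipsoid for the leading principal components into a band. Their Theorem 3 asserts asymptotic coverage as the fraction of variance explained tends to one. The width of the band is not studied.

Ellipsoid bands also appear in Yao et al. (2005) and Choi and Reimherr (2018). Other constructions fix the shape of the band, or the allocation of its error over time, in advance (Degras, 2011; Liebl & Reimherr, 2023). Hörmann et al. (2021) consistently estimate conditional probabilities in functional regression with additive errors. Conformal bands are valid in finite samples, but on average over the predictor (Diquigiovanni et al., 2022). Closest to our criterion are Freyberger and Rai (2018), who study confidence bands of minimal weighted area.

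Optimizing a band on $m$ grid points means fitting $m$ widths to an estimated covariance, where $m$ may far exceed $n$. General Gaussian comparison bounds give a coverage error of order $(\log^5m/n)^{1/4}$ for such a plug-in band (Chernozhukov et al., 2022). Rates near $n^{-1/2}$ are known under nondegeneracy or variance decay (Chernozhukov et al., 2023; Lopes et al., 2020). Second-order expansions are available for a prescribed maximum statistic under further conditions (Koike, 2024).

We show that, in the global model and at predictor levels well surrounded by the design, learning the entire shape costs a relative area of order at most $\log^2(mn)/n$, uniformly over all covariances. No procedure can reduce this below order $\min\{1,(\log m)/n\}$. The upper bound combines a version of Anderson's inequality involving only $2\times2$ submatrices, a nesting property of optimal bands, and a theorem of Klartag and Regev (2011) on random equators. We also give a counterexample to the coverage claim for ellipsoid bands.

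Section 2 describes the bands, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 | CONDITIONAL PREDICTION BANDS

### 2.1 | Background and oracle bands

We observe independent continuous curves $Y_1,\dots,Y_n$ on $[0,1]$ at predictor levels $X_1,\dots,X_n\in\mathbb R^p$, which are treated as fixed. An independent curve $Y$ is to be predicted at level $x$. The global model is as follows.

**(M)** At each level $x'\in\{x,X_1,\dots,X_n\}$ the response is Gaussian, with mean $\mu(x')$ and covariance $C(x')$ that are affine in $x'$.

Fix $\alpha\in(0,1/2)$ and put $\beta=1-\alpha$. Positive constants $c,K,K_0,\dots$ depend only on $\alpha$ unless stated otherwise, and can be chosen uniformly on compact subsets of $(0,1/2)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

Except in Theorem 1 and Corollary 2, curves are restricted to a grid of $m\ge2$ points, indexed by $t$. A band has a center $\hat\mu\in\mathbb R^m$ and half-widths $\hat w\in[0,\infty]^m$. Its area is $\|\hat w\|_1$, up to an irrelevant normalization. For $Z\sim N(0,\Sigma)$, define

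$$P_\Sigma(w)=P(|Z_t|\le w_t\text{ for all }t),\qquad A(\Sigma)=\min\{\|w\|_1:P_\Sigma(w)\ge\beta\},$$

and let $w^*(\Sigma)$ be a measurably chosen minimizer. By Anderson's inequality, $A(C(x))$ is the smallest area of a fixed band with coverage $\beta$. By Ehrhard's inequality, the minimization is a convex program.

A possibly randomized band is *valid* if it contains $Y$ with probability at least $\beta$ under every model satisfying (M). This probability includes the training responses. We study

$$\rho_{n,m}=\inf_{\text{valid bands}}\ \sup_{\text{(M)},\ C(x)\ne0}\frac{E\|\hat w\|_1}{A(C(x))}.$$

### 2.2 | Ellipsoid bands

Let $(\lambda_k,\psi_k)$ be the eigenpairs of $C(x)$. The pointwise envelope of the ellipsoid of Fan and Müller is

$$\mu(x,t)\pm(\chi^2_{J,\beta})^{1/2}\sigma_J(t),\qquad \sigma_J^2(t)=\sum_{k\le J}\lambda_k\psi_k^2(t).\tag{1}$$

Their estimated bands substitute a weighted average of the curves for the mean. They use the positive eigenpairs of a weighted average of residual tensor products in place of $(\lambda_k,\psi_k)$.

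Their assumption (A1) bounds a Hölder norm of $Y$ by a constant almost surely, which no nondegenerate Gaussian process satisfies. We read it as requiring a Hölder norm with finite moments.

### 2.3 | Exact draws from the conditional error distribution

Our construction requires a condition on the design.

**(D)** There are $2N+p+2$ disjoint index sets $I_j$ such that $x$ lies in the convex hull of $\{X_i:i\in I_j\}$ for each $j$.

For i.i.d. predictors from a fixed distribution, suppose that $x$ is an atom or an interior point of the convex hull of the support. A block of suitable fixed size then has $x$ in its convex hull with positive probability. Hence (D) holds with $N$ proportional to $n$, with probability tending to one.

Choose convex weights $a_i$ with $\sum_{i\in I_j}a_iX_i=x$ for each $j$. Use the first $N$ groups to form

$$\hat\mu=N^{-1}\sum_{j\le N}\sum_{i\in I_j}a_iY_i .$$

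For the other $N+p+2$ groups, put $W_j=\sum_{i\in I_j}\sqrt{a_i}\,Y_i$ and $d_j=\sum_{i\in I_j}\sqrt{a_i}\,(1,X_i)\in\mathbb R^{p+1}$. Choose orthonormal vectors $o_0,\dots,o_N\in\mathbb R^{N+p+2}$ with $\sum_jo_{kj}d_j=0$, and set $e_k=\sum_jo_{kj}W_j$.

**Proposition 1.** *Under (M) and (D), $e_0,\dots,e_N$ are i.i.d. $N(0,C(x))$. They are independent of $\hat\mu$, which is Gaussian with mean $\mu(x)$ and covariance at most $C(x)/N$ in the nonnegative definite order.*

### 2.4 | The plug-in band

Throughout, let

$$L=\log(mN),\qquad \epsilon=\min\{L^2/N,\sqrt{L/N}\}.$$

To remove degeneracies we add a very small perturbation. With independent $\xi_k\sim N(0,I_m)$, put

$$\tau=\frac{\|e_0\|_1}{(mN)^2},\qquad Z_k=e_k+\tau\xi_k,\qquad \hat\Sigma=\frac1N\sum_{k=1}^NZ_kZ_k^T .$$

The proposed band has center $\hat\mu$ and half-widths

$$\hat w=(1+K_0\epsilon)\,w^*(\hat\Sigma).\tag{2}$$

## 3 | FINITE-SAMPLE AND ASYMPTOTIC PROPERTIES

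We begin with the ellipsoid bands.

**Theorem 1.** *(a) Let $Y$ be a continuous Gaussian process with infinitely many positive eigenvalues. The area of (1) grows like $\sqrt J$. Its coverage either is zero for every $J$ or tends to one.*

*(b) There is a Gaussian process, independent of the predictor, whose paths are infinitely differentiable and whose Hölder norms have all moments, with the following property. The estimated global and local bands of Fan and Müller have coverage zero for every sample size, bandwidth and truncation level at which they are defined.*

Thus their Theorem 3 fails under the reading in Section 2.2. The next result limits what any replacement can achieve.

**Theorem 2.** *For every design, every $x$, and all $n\ge1$ and $m\ge2$,*

$$\rho_{n,m}\ge1+c\min\{1,(\log m)/n\}.$$

The upper bound is obtained through three propositions. The first shows that, above the median, simultaneous coverage is controlled by pairs of time points.

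**Proposition 2.** *Let $\Sigma\neq0$ and $\Sigma'$ be covariance matrices such that every $2\times2$ principal submatrix of $\Sigma'-\Sigma$ is nonnegative definite. If $w\in(0,\infty)^m$ and $P_{\Sigma'}(w)>1/2$, then $P_\Sigma(w)\ge P_{\Sigma'}(w)$.*

Some restriction on the level is necessary. Small cubes give a counterexample when $\Sigma=I_3$ and $\Sigma'=3I_3-\mathbf 1\mathbf 1^T$. The proof combines Slepian's inequality with a known consequence of Ehrhard's inequality, namely that adding Gaussian noise cannot increase the probability of a convex set of measure above one half.

The second proposition turns approximate first-order optimality into pointwise containment. It is in the spirit of the monotone comparative statics of Topkis (1978).

**Proposition 3.** *Let $Q=P_\Sigma$ be continuously differentiable on $(0,\infty)^m$, and let $w,w'$ be points of this set. Suppose that all partial derivatives of $Q$ at $w'$ are equal, and that $|\partial_tQ(w)/\lambda-1|\le\eta<1$ for all $t$ and some $\lambda>0$. Put $z=\Phi^{-1}(Q(w))$ and $z'=\Phi^{-1}(Q(w'))$. If*

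$$0\le z<z'\quad\text{and}\quad \frac{\phi(z')}{\phi(z)}<\frac{1-\eta}{1+\eta},$$

*then $w\le w'$ coordinatewise.*

The third treats an i.i.d. sample. For a covariance matrix with standard deviations $\sigma_t$, consider the condition

$$\max_t\sigma_t\le(mN)^5\min_t\sigma_t.\tag{3}$$

**Proposition 4.** *Let $\hat\Sigma$ be the second moment matrix of $N$ i.i.d. $N(0,\Sigma)$ vectors, where $\Sigma$ is nonsingular and $L\le cN$. Then $EA(\hat\Sigma)\le KA(\Sigma)$. If $\Sigma$ also satisfies (3), then*

$$EP_\Sigma\big((1+K\epsilon)w^*(\hat\Sigma)\big)\ge\beta+N^{-2},\qquad EA(\hat\Sigma)\le(1+K\epsilon)A(\Sigma).$$

The perturbation in Section 2.4 removes both restrictions on $\Sigma$, which gives the main result.

**Theorem 3.** *There are constants $c,K_0,K$ such that, under (M), (D) and $L\le cN$, the band (2) is valid and*

$$E\|\hat w\|_1\le\Big(1+K\min\Big\{\frac{\log^2(mN)}N,\sqrt{\frac{\log(mN)}N}\Big\}\Big)A(C(x)).$$

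Theorems 2 and 3 immediately give the following.

**Corollary 1.** *Suppose that (D) holds with $N\ge c_0n$ for a fixed $c_0>0$. As $n\to\infty$, $\rho_{n,m}\to1$ if and only if $\log m=o(n)$. If $n^a\le m\le n^b$ for fixed $0<a\le b$, then for large $n$, with constants depending also on $a,b,c_0$,*

$$c\,\frac{\log n}n\le\rho_{n,m}-1\le K\,\frac{\log^2n}n .$$

For whole curves, define area as the integral of the half-width. Let $A^*$ be the infimum of the areas of fixed bands that contain $Y$ on all of $[0,1]$ with probability at least $\beta$.

**Corollary 2.** *Assume (M) and (D). Suppose that the $\nu$-Hölder seminorm of $Y$ has expectation at most $D$, for a known $\nu\in(0,1]$. For $N\ge N_0(\alpha,\nu,D)$, there is a band that contains $Y$ on $[0,1]$ with probability at least $\beta$ and has expected area at most*

$$\{1+K(\alpha,\nu)\log^2N/N\}A^*+3N^{-2}.$$

*The lower bound of Theorem 2 also holds for bands on $[0,1]$, over processes of rank $m$ with infinitely differentiable paths.*

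Taking $m=2$ in the last statement shows that the relative excess cannot be of smaller order than $1/n$. Taking $m\ge e^n$ and rescaling to meet the Hölder bound shows that some additive term is unavoidable.

## 4 | DISCUSSION

In the global model, conditional coverage can be guaranteed in finite samples at a relative cost in area close to $1/n$. This is faster than the rate at which the covariance can be estimated, because first-order errors average out in both coverage and expected area. The affine covariance enters through Proposition 1, which produces exact draws at a predictor level where no curve need have been observed.

Three limitations remain. The bounds in Corollary 1 differ by a factor $\log n$, and we do not know which is sharp. The constant $K_0$ has not been evaluated numerically. Finally, the upper bound does not cover extrapolation or the local model, where Proposition 1 is unavailable.

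## APPENDIX

### A.1 | Auxiliary results

We use four published results.

**(G1)** (Anderson, 1955.) The probability of a symmetric convex set under a centered Gaussian law does not increase when the mean is shifted or the covariance is increased in the nonnegative definite order.

**(G2)** (Slepian, 1962.) For centered Gaussian vectors with fixed variances, $P(Z\le w)$ is nondecreasing in the covariances.

**(G3)** (Ehrhard, 1983; Borell, 2008.) Let $\gamma$ be standard Gaussian measure. For convex sets $S,S'$ and $a,b>0$ with $a+b\ge1$ and $|a-b|\le1$,

$$\Phi^{-1}(\gamma(aS+bS'))\ge a\Phi^{-1}(\gamma(S))+b\Phi^{-1}(\gamma(S')).$$

**(G4)** (Klartag & Regev, 2011, Section 5.) Equip the unit sphere of $\mathbb R^d$ with its uniform probability measure, and let $\mathcal Rf(\theta)$ be the average of $f$ over the equator orthogonal to $\theta$. Let $f,g\ge0$ be bounded with integral one, and put $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $s\le cd$, then $|\int g\,\mathcal Rf-1|\le Ks/d$, with universal constants.

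By (G3), $\Phi^{-1}\circ P_\Sigma$ is concave. Also, for convex $S$ and $r\ge1$,

$$\gamma(rS)\ge\Phi\big(r\Phi^{-1}(\gamma(S))\big)\ge\gamma(S)^{r^2}.\tag{4}$$

The second inequality is trivial if $\gamma(S)\ge1/2$. Otherwise it holds because $-v^{-2}\log\Phi(-v)$ is nonincreasing for $v>0$. To see this, let $b=\phi(v)/\Phi(-v)=E(\xi|\xi>v)\ge v$, with $\xi$ standard normal. Jensen's inequality gives $e^{b^2}\le e^{b^2/2}/\Phi(-v)$. Hence $vb\le-2\log\Phi(-v)$, which is the required sign of the derivative.

Fix a compact interval $\mathcal I\subset(1/2,1)$ with $\beta$ in its interior. Differentiating (4) at $r=1$ shows that, at points of differentiability,

$$\sum_tw_t\,\partial_tP_\Sigma(w)\ge c\quad\text{whenever }P_\Sigma(w)\in\mathcal I.\tag{5}$$

We also use the following first-order condition. If $w>0$ minimizes $\|w\|_1$ subject to a lower bound on a continuously differentiable function, then all partial derivatives of that function at $w$ are equal. Otherwise one could transfer width between two coordinates and then shrink $w$.

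**Lemma 1.** *Let $\Sigma$ be nonsingular, $w>0$, and $q(r)=P_\Sigma(rw)$.*

*(i) For all $r>0$, $rq'(r)\le K\log m$.*

*(ii) If $w=w^*(\Sigma)$, (3) holds and $L\geq2$, then for $|r-1|\le1/L$,*

$$r-1\le\frac{q(r)-\beta}{q'(1)}+KL(r-1)^2.$$

*Proof.* Put $u_t=w_t/\sigma_t$, and let $\pi_t(r)$ be the conditional probability of the box with half-widths $rw$ given $Z_t=rw_t$. Then

$$\partial_tP_\Sigma(rw)=\sqrt{2/\pi}\,\sigma_t^{-1}F_t(r),\qquad F_t(r)=e^{-r^2u_t^2/2}\pi_t(r).$$

(i) We follow Nazarov (2003), and may take $r=1$. In standardized coordinates the box is a polytope, and the outward orthogonal prisms over its facets have disjoint interiors. Hence $2\sum_t\Phi(-u_t)\pi_t(1)\le1$. Now $q'(1)=2\sum_tu_t\phi(u_t)\pi_t(1)$ and $\phi(v)\le(1+v)\Phi(-v)$. The terms with $u_t\le2\sqrt{\log m}$ therefore contribute at most $K\log m$. The remaining terms contribute at most $K$.

(ii) All partial derivatives at $w$ equal $q'(1)/\|w\|_1$, and $q'(1)\ge c$ by (5). Chebyshev's inequality gives $\|w\|_1\le\sqrt{m/\alpha}\sum_t\sigma_t$. Thus (3) yields $F_t(1)\ge e^{-KL}$.

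Each $\pi_t(r)$ has the form $\gamma(rS_t)$ with $S_t$ convex. By (4), $F_t(s)\ge F_t(1)^{s^2}$ for $s\ge1$, and the reverse inequality holds for $s\le1$. For $r$ on either side of 1, it follows that

$$q(r)-\beta\ge q'(1)\int_1^re^{-KL(s^2-1)}\,ds .$$

For $|s-1|\le1/L$, the integrand differs from 1 by at most a constant times $L|s-1|$. ∎

### A.2 | Proof of Proposition 1

Write $\mu(x')=B(1,x')$. The $W_j$ are independent Gaussian vectors with means $Bd_j$ and common covariance $\sum_{i\in I_j}a_iC(X_i)=C(x)$. The orthonormal contrasts $e_k$ are therefore i.i.d. $N(0,C(x))$.

The estimator $\hat\mu$ uses different observations. Each of its inner sums has mean $\mu(x)$ and covariance $\sum a_i^2C(X_i)\preceq C(x)$. ∎

### A.3 | Proof of Theorem 1

(a) Let $\sigma^2(t)$ be the variance. By Mercer's theorem $\sigma_J\uparrow\sigma$, so the area is asymptotic to $\sqrt J\int\sigma$.

Almost surely $Y=\mu$ on the set $\{\sigma=0\}$. By the Gaussian zero–one law, $T=\sup_{\sigma(t)>0}|Y(t)-\mu(x,t)|/\sigma(t)$ is almost surely infinite or almost surely finite. In the first case the coverage is zero, since $\sigma_J\le\sigma$.

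In the second case, Sudakov's minoration shows that the unit vectors $(\sqrt{\lambda_k}\psi_k(t)/\sigma(t))_k$ form a totally bounded subset of $\ell^2$. Hence $\sigma_J/\sigma\to1$ uniformly. For large $J$ the coverage is then at least $P\{2T\le(\chi^2_{J,\beta})^{1/2}\}$, which tends to one.

(b) Let $b$ be smooth and supported in $(1,2)$, with $b(3/2)=1$. With i.i.d. standard normal $\xi_k$, put

$$Y(t)=\sum_{k\ge1}e^{-k^2}\xi_k\,b(2^kt).$$

The $j$th derivative is bounded by a constant times $\sum_ke^{-k^2}2^{jk}|\xi_k|$, which has all moments.

The estimated mean and all estimated eigenfunctions with nonzero eigenvalue lie in the span of $Y_1,\dots,Y_n$. Every curve $y$ in the estimated band thus satisfies $|y(t)|\le\Gamma\max_i|Y_i(t)|$ for all $t$, with a finite data-dependent $\Gamma$.

Let $\xi_{ik}$ be the coefficients of $Y_i$. Evaluating at $t=3\cdot2^{-k-1}$ shows that coverage requires $\sup_k|\xi_k|/\max_i|\xi_{ik}|<\infty$. These ratios are i.i.d. with unbounded support, so this event has probability zero. ∎

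### A.4 | Proof of Theorem 2

Take $\mu=0$ and a diagonal covariance that does not depend on the predictor. By (G1), we may assume that the band is centered at zero. Index the coordinates by $t=0,\dots,k$, where $k=m-1$. For a large constant $\Lambda=\Lambda(\alpha)$, put

$$\sigma_0=\Lambda k\sqrt{\log m},\qquad u=\sqrt{2\log\sigma_0},\qquad \kappa=\min\Big\{\frac12,\ \max\Big(\frac1{\sqrt n},\frac{u^2}{64n}\Big)\Big\}.$$

For $t\ge1$, let $\sigma_t=e^{\kappa\omega_t}$, where the $\omega_t$ are independent fair bits. The large coordinate $0$ prevents a procedure from saving area by occasionally reporting a band of width zero. Write $P$, $A$ and $w^*$ for the coverage function, oracle area and oracle band given $\omega$.

*Step 1: the oracle.* Let $\Psi=2\Phi-1$, $\ell=-\log\Psi$ and $\psi=-\ell'=2\phi/\Psi$. Then

$$-\psi'(v)/\psi(v)=v+\psi(v)\ge v,\tag{6}$$

and so $\ell(v)\le\psi(v)/v$. Write $w_t^*=\sigma_tu_t$. For some $\lambda>0$, the first-order conditions are

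$$\psi(u_t)=\lambda\sigma_t,\qquad\sum_{t\ge0}\ell(u_t)=-\log\beta .$$

Let $v_\beta=\Psi^{-1}(\beta)$. Since $u_0\ge v_\beta$, we have $\lambda\le K/\sigma_0$. For large $\Lambda$ this gives $u_t\ge1$ for $t\geq 1$, and $\sum_{t\ge1}\ell(u_t)\le K/\Lambda$. Hence, as $\Lambda\to\infty$, uniformly in $m,n,\omega$,

$$u_0\to v_\beta,\qquad\lambda\sigma_0\to\psi(v_\beta),\qquad u_t^2=u^2+O(1)\ \ (t\ge1),\qquad\lambda\sum_{t\ge1}w_t^*\to0.\tag{7}$$

In particular, $\lambda A\le K$.

*Step 2: a regret inequality.* Define

$$\mathcal D(w)=\lambda(\|w\|_1-A)-\Big(\frac{P(w)}\beta-1\Big),\qquad H_t=\int_{u_t}^{w_t/\sigma_t}\{\psi(u_t)-\psi(v)\}\,dv\ge0,$$

and $H=\sum_tH_t$. We claim that for all $w$,

$$\mathcal D(w)\ge c\min(1,H).\tag{8}$$

Suppose first that $P=P(w)\ge1/2$. Direct calculation gives

$$\mathcal D=H+\log(P/\beta)-(P/\beta-1)\ge H-K(P-\beta)^2.$$

Let $z=\Phi^{-1}(\beta)$. The function $\Phi^{-1}\circ P$ is concave and $\partial_tP(w^*)=\beta\lambda$. Therefore

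$$\beta\mathcal D\ge\phi(z)\{\Phi^{-1}(P)-z\}-(P-\beta)\ge c(P-\beta)^2.$$

The last step holds because $\Phi^{-1}$ is convex on $[1/2,1)$ with positive second derivative at $\beta$. The two bounds together give $\mathcal D\ge cH$.

Suppose next that $P<1/2$, and put $v=\Psi^{-1}(P)\le w_0/\sigma_0$. By (7),

$$\beta\mathcal D\ge\Psi'(v_\beta)(v-v_\beta)-\Psi(v)+\beta-o(1)\qquad(\Lambda\to\infty).$$

Since $\Psi$ is strictly concave, the right side is at least $c$ on $[0,\Psi^{-1}(1/2)]$ for large $\Lambda$. This proves (8).

Now fix $\Lambda$ so large that also $u^2\ge32$ and $u_t\ge u/2$ for $t\ge1$. Then $u^2\asymp\log m$.

*Step 3: separation.* As $\omega$ varies, $\lambda$ varies by a factor of at most $e^\kappa$. Otherwise all $u_t$ would move strictly in the same direction, and the coverage would change. By (6), all $u_t$ with $t\ge1$ therefore lie in one interval $[\bar u,\bar u+4\kappa/u]$, where $\bar u\ge u/2$ does not depend on $\omega$.

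Put $\bar w=e^{\kappa/2}\bar u$ and $y=\kappa u^2/32$. There are two kinds of error.

- If $\omega_t=0$ and $w_t\ge\bar w$, then $w_t/\sigma_t\ge u_t+\kappa u/8$. By (6), $H_t\ge4u^{-1}\psi(u_t)(e^{-y}-1+y)$.
- If $\omega_t=1$ and $w_t<\bar w$, then $w_t/\sigma_t\le u_t-\kappa u/8$. By (6), $H_t\ge4u^{-1}\psi(u_t)(e^y-1-y)$.

In both cases we used $-\psi'/\psi\ge u/4$ on $[u_t-\kappa u/8,\infty)$. Since $\psi(u_t)\asymp1/\sigma_0$,

$$H_t\ge B_t:=b_0\mathbf 1\{\omega_t=0,w_t\ge\bar w\}+b_1\mathbf 1\{\omega_t=1,w_t<\bar w\},$$

where $b_0=c\min(y,y^2)/(u\sigma_0)$ and $b_1=e^{y/2}b_0$. As $y\le u^2/64$ and $\sigma_0=e^{u^2/2}$, we may take $b_1\le1$.

*Step 4: averaging.* Let $f_0$ and $f_1$ be the densities of $n$ observations from $N(0,1)$ and $N(0,e^{2\kappa})$. The event that their sum of squares is at least $n$ has $f_0$-probability at least $c$. On this event, $\log(f_0/f_1)\le n\kappa^2\le1+y/2$. Thus

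$$b_*:=\tfrac12\int\min(b_0f_0,b_1f_1)\ge cb_0 .$$

Now take $w=\hat w$. Given the data and any auxiliary randomness, the $\omega_t$ are independent. The conditional mean of $B_t$ is at least the smaller of the posterior costs of the two decisions. These minima are i.i.d. over $t$, with mean $b_*$. Hence

$$E\min(1,H)\ge1-E\prod_{t\ge1}(1-B_t)\ge1-(1-b_*)^k .$$

Moreover, $kb_*\ge c\min(\kappa,\kappa^2u^2)\ge c\min(1,u^2/n)$. By (8), some $\omega$ has $E_\omega\mathcal D(\hat w)\ge c\min\{1,(\log m)/n\}$.

For a valid band, $E_\omega\mathcal D(\hat w)\le\lambda A\,(E_\omega\|\hat w\|_1/A-1)$. Since $\lambda A\le K$, the theorem follows. ∎

### A.5 | Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $Z\sim N(0,\Sigma)$ and $Z'\sim N(0,\Sigma')$. Put $W=(Z,-Z)$, $W'=(Z',-Z')$ and $v=(w,w)$. Let $a_s\ge0$ be given by $a_s^2=\operatorname{Var}W_s'-\operatorname{Var}W_s$, and let $\xi$ be an independent standard normal variable.

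The vector $W+a\xi$ has the same variances as $W'$. By the hypothesis, its covariances are at least as large. So (G2) gives

$$P_{\Sigma'}(w)\le P(W+a\xi\le v)=E\Phi(g(\xi)),\qquad g(s)=\Phi^{-1}\big(P(W\le v-sa)\big).$$

By (G3), $g$ is concave. It is finite near zero, so $g(s)\le g(0)+bs$ for some $b$ and all $s$. Thus

$$1/2<P_{\Sigma'}(w)\le\Phi\big(g(0)/\sqrt{1+b^2}\big).$$

This forces $g(0)>0$, and the right side is then at most $\Phi(g(0))=P_\Sigma(w)$. ∎

*Proof of Proposition 3.* The derivative $\partial_tQ$ is nondecreasing in every coordinate other than $t$. Indeed, an increment of $Q$ in coordinate $t$ is the probability of an event that grows with the other coordinates.

Let $\lambda'$ be the common partial derivative at $w'$. Put $a=(w-w')_+$, $b=(w'-w)_+$ and $\bar w=w'+a=w+b$. Then $\bar z=\Phi^{-1}(Q(\bar w))\ge z'$, and $b\ne0$ because $z<z'$. Suppose that $a\ne0$.

On the support of $a$ we have $\partial_tQ(\bar w)\ge\partial_tQ(w)\ge(1-\eta)\lambda$. On the support of $b$ we have $\partial_tQ(\bar w)\ge\lambda'$. Concavity of $\Phi^{-1}\circ Q$ along the segments from $w'$ to $\bar w$ and from $w$ to $\bar w$ gives

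$$\frac{(1-\eta)\lambda}{\phi(\bar z)}\le\frac{\lambda'}{\phi(z')},\qquad\frac{\lambda'}{\phi(\bar z)}\le\frac{(1+\eta)\lambda}{\phi(z)}.$$

Since $\phi(\bar z)\le\phi(z')$, we obtain $(1-\eta)\lambda\le\lambda'\le(1+\eta)\lambda\,\phi(z')/\phi(z)$. This contradicts the hypothesis. ∎

### A.6 | Proof of Proposition 4

The condition $L\le cN$ allows us to assume that $N$ is large. Write

$$w^*=w^*(\Sigma),\quad\tilde w=w^*(\hat\Sigma),\quad q(r)=P_\Sigma(rw^*),\quad\tilde q(r)=P_\Sigma(r\tilde w).$$

Define $\hat r$ and $\tilde r$ by $P_{\hat\Sigma}(\hat rw^*)=\beta$ and $\tilde q(\tilde r)=\beta$. Then $A(\hat\Sigma)\le\hat rA(\Sigma)$.

*Step 1: first-order bounds.* For each pair $S$ of coordinates, $\Sigma_S^{-1/2}\hat\Sigma_S\Sigma_S^{-1/2}$ has the law of $G^TG/N$, where $G$ is an $N\times2$ standard Gaussian matrix. The singular values of $G$ lie within $\sqrt2+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001).

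Let $\Delta$ be the largest deviation from 1 of a singular value of $G/\sqrt N$, over all pairs. For $\delta=K\sqrt{L/N}\le1/2$, a union bound gives $P(\Delta>\delta)\le N^{-2}$ and $E\Delta^2\le\delta^2$. Apply Proposition 2 to the pairs $(\hat\Sigma,(1+\Delta)^2\Sigma)$ and $((1-\Delta)^2\Sigma,\hat\Sigma)$. This shows that $\hat r\le1+\Delta$ always, and that

$$|\hat r-1|\le\delta,\qquad|\tilde r-1|\le2\delta\qquad\text{on }\{\Delta\le\delta\}.\tag{9}$$

Thus $EA(\hat\Sigma)\le(1+\delta)A(\Sigma)$. By (4) and (9),

$$E\tilde q\big((1+N^{-1})(1+2\delta)\big)\ge(\beta+c/N)(1-N^{-2})\ge\beta+N^{-2}.$$

For any fixed $c_1>0$, we have $\delta\le K\epsilon$ when $L^3>c_1N$, so the proposition holds in that range. From now on assume $L^3\le c_1N$, where $c_1$ is chosen small after the constants $K_1$ and $K_2$ below.

Let $R\sim\chi_N$ be independent of everything else, and put $U=\sqrt N/R$. Enlarging the constant in $\delta$ if necessary, we have

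$$1\le EU\le1+K/N,\qquad EU^2\le K,\qquad P(|U-1|>\delta)\le N^{-2}.$$

*Step 2: leaving out a random direction.* This is a rotational form of the leave-one-out stability argument (Bousquet & Elisseeff, 2002). Add an independent $Z_0\sim N(0,\Sigma)$ to the sample. Let $V=N^{-1/2}[Z_0,\dots,Z_N]$, with rows $v_t$, and let $\theta$ be independent and uniform on the unit sphere of $\mathbb R^{N+1}$. By rotation invariance,

$$(\sqrt NV\theta,\ \Gamma_\theta)\overset d=(Z_0,\hat\Sigma),\qquad\Gamma_\theta=V(I-\theta\theta^T)V^T.\tag{10}$$

With probability at least $1-N^{-2}$, the rows of $V$ are pairwise linearly independent and $\|v_t\|_2/\sigma_t\in[1/2,2]$ for all $t$. Fix such a $V$.

Let $F$ be the distribution function of $R$. For unit vectors $y$, put $\varrho_w(y)=\min_tw_t/|\langle v_t,y\rangle|$. Polar coordinates give $P_{\Gamma_\theta}(w)=\mathcal R(F\circ\varrho_w)(\theta)$. Define

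$$\bar P(w)=\int F\circ\varrho_w=E_\theta P_{\Gamma_\theta}(w)=P\big(R|\langle v_t,\theta\rangle|\le w_t\text{ for all }t\,\big|\,V\big).\tag{11}$$

The index attaining $\varrho_w(y)$ is unique for almost every $y$. This also holds on every equator whose normal lies outside the spans of pairs of rows, and hence on almost every equator. Since $rF'(r)\le N$, dominated convergence shows that $\bar P$ and almost every $P_{\Gamma_\theta}$ are continuously differentiable, with

$$w_t\partial_t\bar P(w)=\int f_t,\qquad w_t\partial_tP_{\Gamma_\theta}(w)=\mathcal Rf_t(\theta).$$

Here $f_t=\varrho_wF'(\varrho_w)\mathbf 1\{t\text{ attains the minimum}\}\le N$.

We use (G4) in the following form. Suppose that $f\ge0$ and $0<\|f\|_\infty\le e^{KL}\int f$. Then, for $\eta=K'L^2/N$,

$$\Big|\mathcal Rf(\theta)\Big/\!\int f-1\Big|\le\eta\quad\text{outside a set of measure }2e^{-3L}.\tag{12}$$

Indeed, if the set of upward or of downward deviations had measure at least $e^{-3L}$, its normalized indicator $g$ would contradict (G4).

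*Step 3: coverage.* Let $w$ minimize $\|w\|_1$ subject to $\bar P(w)\ge\beta-K_1\eta$, where $K_1$ is a large constant. The constraint is active, and all $\partial_t\bar P(w)$ equal some $\lambda$. The vector $w$ depends on $V$ but not on $\theta$.

We first check that (12) applies to each $f_t$. It applies to $F\circ\varrho_w$, so $P_{\Gamma_\theta}(w)\in\mathcal I$ for at least half of all $\theta$. Averaging (5) over $\theta$ gives $\lambda\|w\|_1\ge c$.

The median of $R|\theta_1|$ is bounded below uniformly in $N$, so $w_t\ge c\|v_t\|_2$. Chebyshev's inequality gives $\|w\|_1\le\sqrt{m/\alpha}\sum_t\|v_t\|_2$. By (3), therefore,

$$\int f_t=\lambda w_t\ge e^{-KL},$$

with a constant that does not depend on $K_1$.

Apply (12) to these $m+1$ functions. Outside a set of $\theta$ of measure $N^{-2}$,

$$|P_{\Gamma_\theta}(w)-(\beta-K_1\eta)|\le\eta,\qquad|\partial_tP_{\Gamma_\theta}(w)/\lambda-1|\le\eta\quad\text{for all }t.$$

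The derivative of $\log\phi\circ\Phi^{-1}$ is at most $-c$ on $\mathcal I$. For large $K_1$, Proposition 3 therefore yields

$$w\le w^*(\Gamma_\theta).$$

Combining this with (10) and (11), and averaging over $V$, we obtain

$$E\tilde q(U)\ge\beta-K_1\eta-2N^{-2}.\tag{13}$$

It remains to remove $U$. On $\{\Delta\le\delta\}$, Lemma 1(i) and (9) give $|\tilde q(r)-\beta|\le KL\delta\le K\sqrt{c_1}$ for $|r-1|\le\delta$. These values thus lie in $\mathcal I$. By (5), $\tilde q'\ge c$ on $[1-\delta,1+\delta]$.

By (G3) and the concavity of $\Phi$ on $[0,\infty)$, the function $\tilde q$ is also concave on $[1-\delta,\infty)$. Jensen's inequality gives

$$E_U\tilde q(U)\le\tilde q\big(E\max(U,1-\delta)\big)\le\tilde q(1+K/N).$$

For small $c_1$ we have $K_2L^2/N\le\delta$. Hence (13) implies

$$E\tilde q(1+K_2L^2/N)\ge\beta-K_1\eta-3N^{-2}+c(K_2L^2-K)/N.$$

This is at least $\beta+N^{-2}$ for large $K_2$.

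*Step 4: area.* Given $V$, choose $\bar r$ with $\bar P(\bar rw^*)=\beta+\eta$. By (12), $P_{\Gamma_\theta}(\bar rw^*)\ge\beta$ outside a set of measure $N^{-2}$. Off that set, the value of $\hat r$ computed from $\Gamma_\theta$ is at most $\bar r$. By (10) and (11), the variable $T=U\hat r$ therefore satisfies

$$Eq(T)\le\beta+\eta+2N^{-2}.$$

Outside an event $\mathcal E$ of probability at most $2N^{-2}$, we have $|T-1|\le3\delta\le1/L$. Since $ET^2\le K$, also $E(T\mathbf 1_{\mathcal E})\le K/N$. Lemma 1(ii) and (5) now give

$$ET-1\le\frac{\eta+4N^{-2}}{q'(1)}+KL\delta^2+\frac KN\le\frac{KL^2}N .$$

Finally, $E\hat r=ET/EU\le ET$, and $A(\hat\Sigma)\le\hat rA(\Sigma)$. ∎

### A.7 | Proof of Theorem 3

Write $C=C(x)$. If $C=0$, the band has width zero and its center equals $Y$. Otherwise, let $s_*^2=\max_tC_{tt}$.

Given $\tau$, the $Z_k$ are i.i.d. $N(0,\Sigma)$ with $\Sigma=C+\tau^2I$, which is almost surely nonsingular. The event $\mathcal E_0=\{\tau<s_*(mN)^{-4}\}$ has probability at most $N^{-2}$. Outside it, $\Sigma$ satisfies (3).

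By Proposition 1, $Y-\hat\mu$ is independent of $(\tau,\hat\Sigma)$ and is centered Gaussian with covariance at most $(1+1/N)C$. Choose $K_0$ to absorb the factor $\sqrt{1+1/N}$ as well as the inflation in Proposition 4. Since $C\preceq\Sigma$, (G1) shows that the coverage is at least

$$(1-N^{-2})(\beta+N^{-2})\ge\beta .$$

For the area, (4) shows that $(1+K/N)w^*(C)$ has coverage at least $\beta+1/N$ under $C$. Also, $\|\xi_1\|_\infty\le\sqrt{mN}$ with probability at least $1-1/N$. Hence

$$A(\Sigma)\le(1+K/N)A(C)+m\sqrt{mN}\,\tau .$$

Since $E\|e_0\|_1\le\sum_t\sqrt{C_{tt}}\le KA(C)$, it follows that $EA(\Sigma)\le(1+K/N)A(C)$. On $\mathcal E_0$ we have $A(\Sigma)\le KA(C)$. Apply the first area bound of Proposition 4 on $\mathcal E_0$ and the second on its complement. This gives $EA(\hat\Sigma)\le(1+K\epsilon)A(C)$, and the theorem follows from (2). ∎

### A.8 | Proof of Corollary 2

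Divide $[0,1]$ into $m=\lceil N^{4/\nu}\rceil$ equal cells, and use their midpoints as the grid. By Markov's inequality, the oscillation of $Y$ on some cell exceeds $N^{-2}$ with probability at most $DN^{-2}\le1/N$.

Apply Theorem 3 with coverage $\beta+1/N$. Extend the band as a constant on each cell, and add $N^{-2}$ to its half-width. The resulting band has coverage at least $\beta$.

Given any fixed band with coverage $\beta$, choose in each cell a point where its width is at most the cell average. Move that interval to the midpoint and widen it by $N^{-2}$ on each side. The resulting grid band has coverage at least $\beta-1/N$. By (G1) and (4), the grid oracle at coverage $\beta+1/N$ therefore has mean half-width at most $(1+K/N)(A^*+N^{-2})$. Since $L\le K(\nu)\log N$, the area bound follows.

For the lower bound, take nonnegative smooth functions $b_1,\dots,b_m$ with disjoint supports and integral one. Represent a vector $Z$ from Section A.4 by the curve $\sum_jZ_jb_j$. Its oracle area is at most that of $Z$.

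Given a band on $[0,1]$, consider the interval of values $z$ for which $zb_j$ lies in the band on the support of $b_j$. Let $w_j$ be its half-length, or zero if it is empty. The product of these intervals contains $Z$ whenever the band contains the curve. The half-width of the band is at least $w_jb_j$, so $\sum_jw_j$ is at most its area. The bound of Section A.4 therefore applies. ∎
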